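# The Exact Nonconvex Rate of Stochastic Momentum Methods over All Data Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan et al. (2018) proved that stochastic gradient (SG), stochastic heavy-ball (SHB) and stochastic Nesterov (SNAG) all reduce the squared gradient norm of a smooth nonconvex empirical risk at rate $O(T^{-1/2})$. Later analyses of shuffled data reach $O(n^{1/3}T^{-2/3})$ with $n$ examples. We determine the best rate these methods can attain with constant parameters. If each shuffled epoch is followed by its reversal, unmodified SHB and SNAG converge at rate $O(n^{3/5}T^{-4/5})$ for large $T$, without bounded gradients. No step size, momentum or data order does better, even an order chosen with full knowledge of the losses. The upper and lower bounds agree up to absolute constants in all problem parameters, and they do so for each value of the momentum.

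## 1 Introduction

Polyak (1964) and Nesterov (1983) introduced momentum to accelerate convex minimization. Its stochastic versions are now standard for nonconvex training (Sutskever et al., 2013). Yan et al. (2018) placed SG, SHB and SNAG in one family, the stochastic unified momentum (SUM) method. Their Theorem 1 gives

$$\min_{k<T}\mathrm E\|\nabla f(x_k)\|^2=O(T^{-1/2})$$

for every member, under independent sampling and bounded gradients. They inferred that momentum does not speed up training.

In empirical risk minimization, the order of the examples is also at the user's disposal. This raises three questions. (i) How small can the left side be made by choosing the parameters and the order together? (ii) Which order attains the optimum? (iii) How does the optimum depend on the momentum $\beta$? Our answers are the following.

- With alternating shuffled and reversed epochs, SHB and SNAG attain $O(n/T+n^{3/5}T^{-4/5})$. Any fixed cyclic order attains the same exponent deterministically.
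- For every step size and momentum, we construct one problem on which every iterate has a large gradient, for every sequence of indices.
- These results give the exact minimax rate for each $\beta$, and also after optimizing $\beta$.
- Ordinary random reshuffling is suboptimal: no tuning takes it below order $T^{-3/4}$.

## 2 More Related Work

Under independent sampling, the bounded gradient assumption was removed by Yu et al. (2019), Liu et al. (2020) and Wang and Yurtsever (2026). The exponent $1/2$ is optimal for a general bounded-variance oracle (Arjevani et al., 2023), so a better exponent requires more structure.

Random reshuffling gives SG the rate $O(n/T+n^{1/3}T^{-2/3})$ (Mishchenko et al., 2020; Nguyen et al., 2021). For shuffled heavy-ball and Nesterov methods, the strongest nonconvex result we know is that of Qiu, Ma and Milzarek (2026). It has the same order and deteriorates as $\beta\to1$. Like theirs, our upper bound follows a proxy iterate and its distance from the true iterate across epochs. Orders built by gradient balancing can improve the dependence on $n$, but keep the exponent $2/3$ (Lu et al., 2022).

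Reversing every other epoch is the *flip-flop* order of Rajput et al. (2022), who studied it for SG on quadratics. The work closest to our upper bound is Shaw and Whalley (2025). For strongly convex objectives, they showed that heavy-ball with step $h^2$ and $1-\beta\asymp h$ has mean-square bias $O(h^4)$ under this order, against $O(h^3)$ under reshuffling. The idea of combining reversal with this scaling is theirs. We add the nonconvex guarantee and the proof that it is optimal over all orders.

Lower bounds for shuffled SG on convex problems are due to Safran and Shamir (2020), Rajput et al. (2020, 2022) and Cha et al. (2023). We borrow three devices from that literature: direct sums of hard instances, one coordinate per example, and asymmetric curvature that turns oscillation into bias. Those bounds concern function values and have no momentum.

Section 3 fixes the setting and Section 4 collects two tools. Section 5 states the results, whose proofs are in the appendices.

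## 3 Momentum Methods and Data Orders

### 3.1 Notations and Setup

Let $f=\frac1n\sum_{i=1}^n\ell_i$ on $\mathbb R^d$, with $n\ge4$. We assume that each $\nabla\ell_i$ is $L$-Lipschitz and that

$$f(x_0)-\inf f\le\Delta,\qquad \frac1n\sum_{i=1}^n\|\nabla\ell_i(x)-\nabla f(x)\|^2\le\sigma^2\quad\text{for all }x. \tag{1}$$

Such problems are called *admissible*. Smoothness of each loss is a standing hypothesis of Yan et al., although their Theorem 1 uses only smoothness of $f$.

The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbol $\asymp$ means equality up to such constants. We write

$$R_T=\frac1T\sum_{k<T}\mathrm E\|\nabla f(x_k)\|^2\ \ge\ \min_{k<T}\mathrm E\|\nabla f(x_k)\|^2 .$$

### 3.2 Stochastic Momentum Methods

Put $g_k=\nabla\ell_{i_k}(x_k)$. For $\alpha>0$, $\beta\in[0,1)$ and $s\ge0$, eliminating the auxiliary sequences from SUM gives

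$$x_{k+1}=x_k+\beta(x_k-x_{k-1})-\alpha g_k-\alpha\beta s(g_k-g_{k-1}), \tag{2}$$

with $x_{-1}=x_0$ and $g_{-1}=0$. SHB is $s=0$ and SNAG is $s=1$. Taking $\beta=0$ gives SG with an arbitrary step size, so the range $s\in[0,1]$ contains all three methods.

We use four orders.

- *Independent sampling* draws each $i_k$ uniformly and independently.
- *Random reshuffling* uses a fresh uniform permutation in each epoch.
- *Flip-flop* repeats independent blocks $\pi(1),\dots,\pi(n),\pi(n),\dots,\pi(1)$, with $\pi$ a uniform permutation.
- A *cyclic order* repeats one fixed permutation.

## 4 A Unified View of Momentum and Data Order

Define

$$\delta=1-\beta,\qquad \eta=\frac\alpha\delta,\qquad \kappa=\frac{\beta(1-s\delta)}{\delta},\qquad h_i=1-(1-s\delta)\beta^{i+1}.$$

Let $m_0=0$, $m_{k+1}=\beta m_k+\delta g_k$ and $z_k=x_k-\eta\kappa m_k$. We identify a sequence with its formal power series in $\zeta$, and put

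$$J=1+\beta s(1-\zeta),\qquad \Psi=\frac{\delta J}{1-\beta\zeta}=(1-\zeta)\sum_{i\ge0}h_i\zeta^i .$$

For $s\le1$, the coefficients of $\Psi$ are nonnegative and sum to one. Their partial sums are $h_i\ge1-\beta^{i+1}$.

The first lemma restates Lemmas 1 and 2 of Yan et al. in this notation.

**Lemma 1.** *For every index sequence and all $k,r\ge0$,*

$$x_{k+1}-x_k=-\eta\,[m_{k+1}+\beta s(m_{k+1}-m_k)],\qquad z_{k+1}=z_k-\eta g_k, \tag{3}$$

$$x_{k+r}-x_k=-(1-\beta^r)(x_k-z_k)-\eta\sum_{l<r}h_{r-1-l}\,g_{k+l}, \tag{4}$$

$$(1-\zeta)(1-\beta\zeta)(x-x_0)=-\alpha\zeta Jg. \tag{5}$$

The second lemma describes how a flip-flop block responds to weights.

**Lemma 2.** *Suppose $\sum_i\xi_i=0$ and $\frac1n\sum_i\|\xi_i\|^2\le\sigma^2$. Let $(i_l)_{l<2n}$ be a flip-flop block. If the folded weights $w_l+w_{2n-1-l}$, $l<n$, lie in an interval of length $a$, then*

$$\mathrm E\Big\|\sum_{l<2n}w_l\xi_{i_l}\Big\|^2\le\frac n2\,a^2\sigma^2 .$$

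**Remark.** Affine weights fold to a constant, so they produce no noise. When $n\delta$ is small, the geometric weights of the momentum are nearly affine across a block. This cancellation is the source of the faster rate.

## 5 Convergence Analysis of SUM

### 5.1 Main results

**Theorem 1 (Convergence of SUM).** *Consider an admissible problem, any $\beta\in[0,1)$ and any $s\ge0$. Let $b=2n$ for flip-flop and $b=1$ for independent sampling. Suppose that $b$ divides $T$ and that $\eta L(b+|\kappa|)\le1/32$. Then flip-flop gives*

$$R_T\le\frac{4\Delta}{\eta T}+180\,n\eta^2L^2\sigma^2\big(1-\beta^{2n}+s\delta\big)^2, \tag{6}$$

*and independent sampling gives*

$$R_T\le\frac{4\Delta}{\eta T}+\big(4+3|1-s\delta|\big)\eta L\sigma^2. \tag{7}$$

*In particular, use flip-flop with $s\in[0,1]$ and*

$$1-\beta=\min\Big\{\frac1n,\Big(\frac{L\Delta}{n^3\sigma^2T}\Big)^{1/5}\Big\},\qquad \alpha=\frac{(1-\beta)^2}{96L}. \tag{8}$$

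*Then*

$$R_T\le384\,\frac{nL\Delta}{T}+385\,(n^3\sigma^2)^{1/5}\Big(\frac{L\Delta}T\Big)^{4/5}. \tag{9}$$

**Remark.** (i) Bounds of the type (7) are known, and we include it for Theorem 3.

(ii) Put $r=\sigma^2T/(n^2L\Delta)$. In units of $nL\Delta/T$, the noise term is $r^{1/2}$ for independent sampling, $r^{1/3}$ in the known reshuffling bounds, and $r^{1/5}$ in (9). Thus (9) improves on those reshuffling bounds throughout the range where they improve on independent sampling.

(iii) Reaching $R_T\le\epsilon^2$ takes $O\big(n+L\Delta(n\epsilon^{-2}+n^{3/4}\sigma^{1/2}\epsilon^{-5/2})\big)$ steps. The power of $1/\epsilon$ is $4$ in Yan et al. and $3$ in Qiu et al.

The exponent $4/5$ needs neither a variance bound nor randomization.

**Proposition 1.** *In place of (1), suppose that $\ell_i\ge\bar f$ for all $i$. Then (8) still yields (9), with $\Delta=f(x_0)-\bar f$ and $\sigma^2=6L\Delta$.*

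**Proposition 2.** *There is an absolute constant $c_0>0$ with the following property. Consider an admissible problem and any cyclic order. If $s\in[0,1]$, $\delta\le1/n$, $\eta L=c_0\delta$ and $n$ divides $T$, then*

$$R_T\le C\Big(\frac{L\Delta}{\delta T}+\frac{n\sigma^2}T+(n\delta)^4\sigma^2\Big).$$

**Remark.** Proposition 1 makes the same assumptions on the losses as Qiu et al. In Proposition 2, optimizing $\delta$ gives $O\big(n(L\Delta+\sigma^2)/T+\sigma^{2/5}(nL\Delta/T)^{4/5}\big)$.

### 5.2 Lower Bound Analysis of SUM

Define

$$\omega=\min\{1,n\delta\},\qquad N=\max\Big\{\frac1\delta,\frac1{\eta L}\Big\},\qquad V(N)=\frac{\sigma^2}N\min\Big\{1,\frac{n\omega^2}N\Big\}.$$

**Theorem 2 (Lower bound for all orders).** *For all $\alpha>0$, $\beta\in[0,1)$, $s\in[0,1]$ and $T\ge1$, there is an admissible problem in dimension at most $n+3$ such that every index sequence satisfies*

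$$\min_{k<T}\|\nabla f(x_k)\|^2\ge c\,\min\Big\{L\Delta,\ \frac{L\Delta N}T+V(N)\Big\}. \tag{10}$$

*Each loss is $C(\sigma+\sqrt{L\Delta})$-Lipschitz.*

**Remark.** The bound holds path by path, so it covers random, adaptive and data-dependent orders. The instance also satisfies the bounded gradient assumption of Yan et al.

Fix $s\in[0,1]$, and let

$$\mathcal R(\beta)=\inf_{\alpha,\ \text{ordering rule}}\ \ \sup_{\text{admissible problems}}\ \ \min_{k<T}\mathrm E\|\nabla f(x_k)\|^2,$$

where the dimension is unrestricted.

**Theorem 3 (Exact rate).** *Put $\tau=L\Delta/T$. For all $\beta\in[0,1)$ and $T\ge1$,*

$$\mathcal R(\beta)\asymp\min\Big\{L\Delta,\ \frac{\tau}{1-\beta}+\min\big\{\sigma\tau^{1/2},\ (n\omega^2\sigma^2)^{1/3}\tau^{2/3}\big\}\Big\}.$$

*Moreover,*

$$\inf_\beta\mathcal R(\beta)\asymp\mathcal R^*:=\min\Big\{L\Delta,\ \tau+\min\big\{\sigma\tau^{1/2},\ (n^3\sigma^2)^{1/5}\tau^{4/5}\big\}\Big\}.$$

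*Independent sampling or flip-flop attains each of these rates.*

**Remark.** If $1/(1-\beta)\le n$, then $\omega=1$ and momentum gains nothing over SG beyond constants. In this range the conclusion of Yan et al. survives even after the order is optimized. A gain requires a momentum memory longer than one epoch.

The last two results treat ordinary reshuffling and the remaining members of SUM.

**Proposition 3.** *Under random reshuffling, for all $\alpha,\beta,T$ and $s\in[0,1]$, some admissible problem has*

$$\min_{k<T}\mathrm E\|\nabla f(x_k)\|^2\ge c\min\big\{L\Delta,\ \sigma\tau^{1/2},\ (n^2\sigma^2)^{1/4}\tau^{3/4}\big\}.$$

**Proposition 4.** *There is an admissible quadratic problem on which $\frac1T\sum_{k<T}\|\nabla f(x_k)\|^2\ge c\,\mathcal R^*$ for all $\alpha,\beta,T$, all $s\ge0$ and every index sequence.*

**More Discussion.** Our optimality claims concern (2) with constant parameters and one example per step. Full-gradient and variance-reduced methods (Fang et al., 2018) lie outside this family and attain $O(1/T)$ for fixed $n$. The hard instances have dimension of order $n$, so the dependence on $n$ may improve in low dimension. For general $s>1$, we prove the lower bound for the average over iterates only.

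## 6 Conclusion

Once the data order is optimized, the worst-case nonconvex rate of SHB and SNAG is $\Theta(n^{3/5}T^{-4/5})$ for large $T$. Reversing every other epoch attains it. Time-varying parameters, and the effect of this tuning on generalization, are left open.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- J. Cha, J. Lee, C. Yun. Tighter lower bounds for shuffling SGD: random permutations and beyond. *ICML*, 2023.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- Y. Liu, Y. Gao, W. Yin. An improved analysis of stochastic gradient descent with momentum. *NeurIPS*, 2020.
- Y. Lu, W. Guo, C. De Sa. GraB: finding provably better data permutations than random reshuffling. *NeurIPS*, 2022.
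- K. Mishchenko, A. Khaled, P. Richtárik. Random reshuffling: simple analysis with vast improvements. *NeurIPS*, 2020.
- Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*, 1983.
- L. Nguyen, Q. Tran-Dinh, D. Phan, P. H. Nguyen, M. van Dijk. A unified convergence analysis for shuffling-type gradient methods. *JMLR*, 2021.
- B. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 1964.
- J. Qiu, B. Ma, A. Milzarek. Random reshuffling with momentum: complexity bounds and last-iterate convergence. arXiv:2404.18452, version of June 2026.
- S. Rajput, A. Gupta, D. Papailiopoulos. Closing the convergence gap of SGD without replacement. *ICML*, 2020.
- S. Rajput, K. Lee, D. Papailiopoulos. Permutation-based SGD: is random optimal? *ICLR*, 2022.
- I. Safran, O. Shamir. How good is SGD with random shuffling? *COLT*, 2020.
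- L. Shaw, P. Whalley. Randomised splitting methods and stochastic gradient descent. arXiv:2504.04274, 2025.
- I. Sutskever, J. Martens, G. Dahl, G. Hinton. On the importance of initialization and momentum in deep learning. *ICML*, 2013.
- Z. Wang, A. Yurtsever. Generalized stochastic gradient descent with momentum methods for smooth optimization. arXiv:2602.23444, 2026.
- Y. Yan, T. Yang, Z. Li, Q. Lin, Y. Yang. A unified analysis of stochastic momentum methods for deep learning. *IJCAI*, 2018. arXiv:1808.10396.
- H. Yu, R. Jin, S. Yang. On the linear speedup analysis of communication efficient momentum SGD for distributed non-convex optimization. *ICML*, 2019.

## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Equation (5) is (2) written in power series. Dividing it by $1-\beta\zeta$ gives the first identity in (3). Since $\beta s+\kappa=\beta/\delta$,

$$z_{k+1}-z_k=-\frac\eta\delta(m_{k+1}-\beta m_k)=-\eta g_k .$$

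For (4), substitute $m_{k+r}=\beta^rm_k+\delta\sum_{l<r}\beta^{r-1-l}g_{k+l}$ into $x=z+\eta\kappa m$, and use $h_i=1-\kappa\delta\beta^i$. ∎

*Proof of Lemma 2.* Let $w'_l$ be the folded weights and $\bar w'$ their mean. Put $v=\frac1n\sum_i\|\xi_i\|^2$. Distinct positions of $\pi$ satisfy $\mathrm E\langle\xi_{\pi(l)},\xi_{\pi(l')}\rangle=-v/(n-1)$. The second moment therefore equals

$$\frac{nv}{n-1}\sum_{l<n}(w_l'-\bar w')^2\le2\sigma^2\cdot\frac{na^2}4.\qquad∎$$

## B Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Write $|Y|=(\mathrm E\|Y\|^2)^{1/2}$, $\varepsilon=1/32$ and $\rho=1-\beta^b$. For the block starting at $k=jb$, put

$$\gamma_j=|\nabla f(x_k)|,\qquad p_j=L|x_k-z_k|,\qquad D_j=L\max_{r<b}|x_{k+r}-x_k| .$$

Decompose $g_{k+l}=\nabla f(x_k)+e_l+d_l$, where $e_l=\nabla\ell_{i_{k+l}}(x_k)-\nabla f(x_k)$. Each $e_l$ has mean zero given the earlier blocks, and $|d_l|\le D_j$.

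**Step 1: noise levels.** We find $\nu_0,\nu_1,\nu_2$ such that

$$\frac{\eta L}b\Big|\sum_{l<b}e_l\Big|^2\le\nu_0^2,\qquad |Y|^2\le\rho\nu_1^2,\qquad \eta L\max_{r<b}\Big|\sum_{l<r}h_{r-1-l}e_l\Big|\le\nu_2,$$

where $Y=\eta L\kappa\delta\sum_{l<b}\beta^{b-1-l}e_l$. Put $\nu^2=\nu_1^2+\nu_2^2$.

For independent sampling, take $\nu_0^2=\eta L\sigma^2$, $\nu_2=0$ and

$$\nu_1^2=(\eta L\kappa)^2\delta\sigma^2\le\varepsilon|1-s\delta|\,\eta L\sigma^2 .$$

For flip-flop, $\nu_0=0$. The identity

$$\beta^l+\beta^{2n-1-l}=1+\beta^{2n-1}-(1-\beta^l)(1-\beta^{2n-1-l})$$

places the folded geometric weights in an interval of length $\rho^2$. Also $|\kappa\delta|\rho\le\rho+s\delta$, and $0\le h_i\le\rho+s\delta$ for $i<b$. Lemma 2, applied conditionally on the earlier blocks, therefore allows

$$\nu_1^2=\tfrac n2(\eta L\sigma)^2(\rho+s\delta)^2,\qquad \nu_2^2=2n(\eta L\sigma)^2(\rho+s\delta)^2 .$$

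**Step 2: motion within a block.** For $r<b$ we have $\sum_{i<r}|h_i|\le b+|\kappa|$. Hence (4) gives

$$D_j\le p_j+\varepsilon(\gamma_j+D_j)+\nu_2. \tag{11}$$

**Step 3: distance to the proxy.** For a convex combination $\bar d$ of the $d_l$,

$$L(x_{k+b}-z_{k+b})=\underbrace{(1-\rho)L(x_k-z_k)+\rho\,\eta L\kappa\,(\nabla f(x_k)+\bar d)}_{A}+Y .$$

Convexity gives $|A|^2\le(1-\rho)p_j^2+\rho\varepsilon^2(\gamma_j+D_j)^2$. Only $\bar d$ can correlate with $Y$, so $2\mathrm E\langle A,Y\rangle\le\rho^2\varepsilon^2D_j^2+|Y|^2$. Thus

$$p_{j+1}^2\le(1-\rho)p_j^2+2\rho\varepsilon^2(\gamma_j+D_j)^2+2\rho\nu_1^2. \tag{12}$$

**Step 4: descent.** Let $\hat d=\frac1b\sum_ld_l$ and $G=\nabla f(x_k)+\hat d$. By (3), smoothness and $\eta Lb\le1/2$,

$$\begin{aligned}\frac{\mathrm E[f(z_{k+b})-f(z_k)]}{\eta b}&\le-\mathrm E\langle\nabla f(z_k),G\rangle+\tfrac12|G|^2+\nu_0^2\\&\le-\tfrac12\gamma_j^2+\tfrac12D_j^2+p_j(\gamma_j+D_j)+\nu_0^2.\end{aligned} \tag{13}$$

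**Step 5: averaging.** Let $\gamma,p,D$ be the root mean squares of $\gamma_j,p_j,D_j$ over $j<T/b$. Put $S=\gamma+D$, so that $R_T\le S^2$. Since $p_0=0$, summing (12) gives $p\le\sqrt2(\varepsilon S+\nu_1)$. By (11),

$$D+p\le2p+\varepsilon S+\nu_2\le S/8+3\nu .$$

Let $B=2(f(x_0)-\mathrm Ef(z_T))/(\eta T)+2\nu_0^2$. Sum (13) and use $\gamma^2-D^2=S^2-2DS$ to get

$$S^2\le B+2S(D+p)\le B+\tfrac12S^2+36\nu^2. \tag{14}$$

Hence $R_T\le4\Delta/(\eta T)+4\nu_0^2+72\nu^2$. Step 1 now gives (6) and (7).

Under (8), $\eta L=\delta/96$ and $2n+|\kappa|\le3/\delta$, so the step size condition holds. Also $\rho+s\delta\le3n\delta$. Then (6) gives $R_T\le384L\Delta/(\delta T)+n^3\delta^4\sigma^2$, which implies (9). ∎

*Proof of Proposition 1.* The preceding proof uses the variance bound only in expectation, at the starts of blocks. The variance at $x$ is now at most $2L(f(x)-\bar f)$. It therefore suffices to show that $\mathrm Ef(x_t)-\bar f\le3\Delta$ at each block start $t\le T$.

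This holds at $t=0$. If it holds at all block starts before $t$, then (14) applies with horizon $t$. By (8), $\eta t\nu^2\le10^{-4}\Delta$, so

$$\mathrm Ef(z_t)-\bar f+\tfrac14\eta tS^2\le1.01\Delta .$$

Since $\rho t/b\le\delta t=96L\eta t$, summing (12) gives

$$L^2|x_t-z_t|^2\le192L\eta t(\varepsilon^2S^2+\nu^2)\le0.8L\Delta .$$

The smoothness inequality $f(x)-\bar f\le2(f(z)-\bar f)+L\|x-z\|^2$ completes the induction. ∎

## C Proof of Proposition 2

Sequence norms are $\ell_2$ norms, taken over $[0,T)$ unless indicated. Set $g_k=0$ outside $[0,T)$. Let $B=\frac1n\sum_{i<n}\zeta^i$ and $\bar g=Bg$. Define $\tilde z_0=x_0$ and $\tilde z_{k+1}=\tilde z_k-\eta\bar g_k$. Put

$$a=\|(\nabla f(x_k))_k\|,\qquad D=nL\|(x_{k+1}-x_k)_k\|,\qquad E=\sqrt{n(\sigma^2+L\Delta)}+(n\delta)^2\sigma\sqrt T .$$

Let $r_k$ be $L$ times the largest distance from $x_k$ to its at most $n$ immediate predecessors. Then $\|r\|\le D$. Comparing each iterate with the start of its epoch gives

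$$\|g-\nabla f(x)\|_I\le\sigma\sqrt{|I|}+2D$$

for every union $I$ of epochs.

For $n\le k<T$, the last $n$ indices form a permutation, so $\|\bar g_k-\nabla f(x_k)\|\le r_k$. On the first epoch $I_0$, we have $\|\bar g\|_{I_0}\le\|g\|_{I_0}$ and $\|\nabla f(x)\|_{I_0}\le\sqrt{2nL\Delta}+D$. The norm of $\bar g$ on $[T,\infty)$ is at most that of $g$ on the last epoch. Together these give

$$\|\bar g-\nabla f(x)\|\le C(D+E),\qquad \|\bar g\|_{[0,\infty)}+(n\delta)^2\|g\|\le C(a+D+E). \tag{15}$$

By (5), the increments of $x$ are $-\eta\Psi g$, and $x-\tilde z=\eta\zeta\frac{B-\Psi}{1-\zeta}g$. Let $|\zeta|=1$ and $t=|1-\zeta|$.

- If $t\le1/n$, then $|1-B|\le nt/2\le1/2$, $|\Psi|\le1$ and $|1-\Psi|\le t/\delta$.
- If $t>1/n$, then $|1-\beta\zeta|\ge t/2$ and $|J|\le3$, so $|\Psi|\le6n\delta$.

In both cases,

$$n|\Psi|+\Big|\frac{B-\Psi}{1-\zeta}\Big|\le\frac{12}\delta\big(|B|+(n\delta)^2\big).$$

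Parseval's identity and (15) give $D+L\|x-\tilde z\|\le Cc_0(a+D+E)$. For small $c_0$, this implies $D+L\|x-\tilde z\|\le Cc_0(a+E)$.

Since $\eta L\le1$, smoothness gives

$$f(\tilde z_{k+1})\le f(\tilde z_k)-\tfrac\eta2\|\nabla f(\tilde z_k)\|^2+\tfrac\eta2\|\bar g_k-\nabla f(\tilde z_k)\|^2 .$$

Summing and using (15), we obtain

$$a\le\sqrt{2\Delta/\eta}+2L\|x-\tilde z\|+C(D+E)\le\sqrt{2\Delta/\eta}+Cc_0a+CE .$$

Choose $c_0$ with $Cc_0\le1/2$, square, and use $n\le1/\delta$. ∎

## D Proof of Theorem 2

We need two lemmas. The first supplies a noiseless problem on which SUM is slow. The second keeps the gradient large at every step after a burn-in. Throughout, $s\in[0,1]$.

**Lemma 3.** *For every $\epsilon>0$ and integer $M\ge1$, there is an $L$-smooth, $C\epsilon$-Lipschitz function $\psi$ on $\mathbb R^2$ such that SUM with exact gradients, started at $0$, satisfies $\|\nabla\psi(x_k)\|\ge\epsilon$ for all $k\le M$, and*

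$$\psi(0)-\inf\psi\le C\,\frac{\epsilon^2}L\Big(1+\frac MN\Big).$$

*Proof.* Rescale so that $L=\epsilon=1$. This replaces $\alpha$ by $\alpha L$ and preserves $N$.

We take $\psi$ separable. In each active coordinate we prescribe the values $\psi'(x_k)=-a_k$. They determine the steps $d_k=x_{k+1}-x_k$, which will be positive. We then interpolate $\psi'$ between the iterates. Outside $[x_0,x_M]$, we let $\psi'$ return to zero at unit slope, which changes $\psi$ by $O(1)$.

*Case 1: $\alpha\le10^9\delta^2$.* Use one coordinate, with $\psi'=-1$ on $[x_0,x_M]$. Then $d_k=\eta h_k\le\eta\le10^9/N$, which gives the claim.

*Case 2: $\alpha>\max\{1,10^9\delta^2\}$.* Use one coordinate with $a_k=1$. Here $\eta>4\pi$, and

$$d_k\ge\eta(1-\beta^{k+1})\ge\tfrac12\min\{\eta,k+1\}.$$

So at most $12$ steps have $d_k<2\pi$. On these, put $\psi'=-1$. On every other step, put $\psi'(x)=-\cos(\theta_k(x-x_k))$, with $\theta_k\in[\frac12,1]$ and $\theta_kd_k\in2\pi\mathbb Z$. On such a step $\psi$ has zero net change and dips by at most $2$. The total gap is $O(1)$.

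*Case 3: $10^9\delta^2<\alpha\le1$.* Now $N=1/\delta$. Let $P=\lceil100/\sqrt\alpha\rceil$, so that

$$P\ge100,\qquad 10^4\le\alpha P^2\le101^2,\qquad \delta P\le1/100 .$$

Define $\Phi_\pm(t)=t$ for $0\le t\le3$, and $\Phi_\pm(3+r)=3+\sin r\pm(1-\cos r)$ for $r\ge0$. The curve $(\Phi_+,\Phi_-)$ has speed $\sqrt2$ and a $\sqrt2$-Lipschitz derivative. Both components lie in $[\frac12,6]$ for $t\ge1$.

Use one coordinate for each sign, with

$$\phi_k=P\,\Phi_\pm\Big(\frac{k+1}P\Big),\qquad a_k=\phi_k-\phi_{k-1}+6\delta P .$$

The two-dimensional gradient has norm at least $\sqrt2(1-0.07)>1$. In each coordinate, $|a_k|\le3/2$ and $|a_{k+1}-a_k|\le\sqrt2/P$.

Let $v_{-1}=0$ and $v_k=\beta v_{k-1}+a_k$. By (3), $d_k=\alpha[v_k+\beta s(v_k-v_{k-1})]$. The recursion

$$v_k-\phi_k=\beta(v_{k-1}-\phi_{k-1})+\delta(6P-\phi_{k-1})$$

shows that $\phi_k\le v_k\le12P$. Hence $|v_k-v_{k-1}|=|a_k-\delta v_{k-1}|\le2$ and $d_k\le C$.

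For $k<P$ we have $a_0=\dots=a_{k+1}>0$, so $d_k>0$. For $k\ge P$ we have $d_k\ge\alpha P/4\ge2500/P$. In both ranges, $|a_{k+1}-a_k|\le d_k/2$.

On $[x_k,x_{k+1}]$, let $\psi'$ be the linear interpolant plus a symmetric upward tent of height $d_k/4$. Then $\psi'$ is bounded and $1$-Lipschitz. Using $a_k+a_{k+1}=v_{k+1}-v_{k-1}+\delta(v_{k-1}+v_k)$,

$$\begin{aligned}\psi(x_k)-\psi(x_{k+1})&=\tfrac12(a_k+a_{k+1})d_k-\tfrac18d_k^2\\&\le\tfrac\alpha2(v_{k+1}v_k-v_kv_{k-1})+144\,\alpha P^2\delta+3\alpha-\tfrac18d_k^2 .\end{aligned}$$

The first term telescopes, and $d_k^2/8\ge3\alpha$ for $k\ge P$. Therefore

$$\psi(x_0)-\psi(x_k)\le72\alpha P^2+144\alpha P^2\delta k+3\alpha P\le C(1+k/N).$$

Within one step $\psi$ varies by $O(1)$, which completes the proof. ∎

For the second lemma, let $\xi_i=\sigma(\mathbf e_i-\mathbf 1/n)\in\mathbb R^n$, and write $\xi$ for the sequence $(\xi_{i_k})_k$. Suppose that at most $2q\le n/2$ real weights $w_l$ sum to one. Then $\sum_lw_l\xi_{i_l}=\sigma(p-\mathbf 1/n)$, where $p$ has coordinate sum one and at most $2q$ nonzero entries. For every choice of indices, it follows that

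$$\Big\|\sum_lw_l\xi_{i_l}\Big\|^2=\sigma^2\Big(\|p\|^2-\frac1n\Big)\ge\frac{\sigma^2}{4q}. \tag{16}$$

**Lemma 4.** *There is an admissible problem on $\mathbb R^{n+1}$, with $6\sigma$-Lipschitz losses and $f(x_0)=\inf f$, such that $\|\nabla f(x_k)\|^2\ge cV(N)$ for all $k\ge20N$ and every index sequence.*

*Proof.* Let $W=\lceil4N\rceil\le5N$ and $\lambda=1/(\eta W)$. Then $\lambda\le L/4$, $\delta W\ge4$ and $\alpha\lambda=\delta/W$. Write $x=(u,y)\in\mathbb R^n\times\mathbb R$, and let $\mathcal K=\{\|u\|\le y\}$. Start at $x_0=0$, with

$$f(x)=\tfrac\lambda2\|x\|^2+\tfrac\lambda2\operatorname{dist}(x,\mathcal K)^2,\qquad \ell_i(x)=f(x)+\langle\xi_i,u\rangle .$$

This $f$ is $\lambda$-strongly convex and $2\lambda$-smooth, and $\|\nabla f(x)\|\ge\lambda\|x\|$. For $y\ge0$, put $w=\frac12(\|u\|-y)_+$. Then

$$\partial_yf=\lambda(y-w),\qquad \nabla_uf=\lambda(1+\theta)u\quad\text{for some }\theta=\theta(x)\in[0,\tfrac12].$$

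**Step 1: a positive response.** Suppose that in some coordinates $g_k=\lambda(x_k-v_k)$ for a sequence $v$. By (5), $x=\mathcal Tv$ in those coordinates, where

$$\mathcal T=\frac{(\delta/W)\,\zeta J}{(1-r_1\zeta)(1-r_2\zeta)}$$

and $r_1,r_2$ are the roots of

$$\chi(r)=(r-1)(r-\beta)+\frac\delta W\big(r-\beta s(1-r)\big).$$

We have $\chi(\beta)\ge0$, $\chi(1-2/W)<0$ and $\chi(1)>0$. Thus $\beta\le r_2<1-2/W<r_1<1$, and

$$(1-r_1\zeta)\mathcal T=\frac\zeta W\,\Psi\,\frac{1-\beta\zeta}{1-r_2\zeta} \tag{17}$$

has nonnegative coefficients. It follows that $\mathcal T_0=0$, $\sum_i\mathcal T_i=1$, and $\mathcal T_i\ge r_1^{i-1}(1-\beta^i)/W$ for $i\ge1$. Since $r_1^{4W}\ge2^{-16}$ and $\beta^W\le e^{-4}$, we get $\mathcal T_i\ge c/W$ for $W\le i\le4W$.

Induction on $k$ now gives $y=\mathcal Tw$ and $u=-\mathcal T(\theta u+\xi/\lambda)$, where $\theta u$ is the termwise product, together with

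$$0\le y_k\le\sigma/\lambda,\qquad\|u_k\|\le2\sigma/\lambda. \tag{18}$$

By (17), also $y_{k+1}\ge r_1y_k$.

Fix $k\ge4W$ and let $I=[k-4W,k-W]$. We have shown that $y_k\ge\frac cW\sum_{j\in I}w_j$, and that $y_k\ge cy_j$ for each $j\in I$. Since $\|u_j\|\le2w_j+y_j$,

$$\|\nabla f(x_k)\|\ge\lambda y_k\ge\frac{c\lambda}W\sum_{j\in I}\|u_j\|. \tag{19}$$

**Step 2: no order keeps $u$ small.** For an integer $1\le q\le W$, put $F=\big(\frac1q\sum_{i<q}\zeta^i\big)^2$ and $Y=\zeta JF\xi$. Multiplying (5) by $F$ gives

$$Y=-\alpha^{-1}(1-\zeta)(1-\beta\zeta)F\,u-\lambda\,\zeta JF\,\big((1+\theta)u\big).$$

Both polynomials on the right have degree at most $2q$. The $\ell_1$ norms of coefficients satisfy

$$\|(1-\zeta)F\|_1\le2/q,\qquad\|(1-\zeta)^2F\|_1\le4/q^2,\qquad\|JF\|_1\le3 .$$

Since $1-\beta\zeta=\delta+\beta(1-\zeta)$, we get $\|Y_j\|\le\lambda\sum_{l=0}^{2q}a_l\|u_{j-l}\|$ for fixed numbers $a_l\ge0$ with

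$$\sum_la_l\le\frac{4W}{\delta q^2}+\frac{2W}q+\frac92\le\frac{11\,W}{q\min\{1,\delta q\}} .$$

Sum over $k-2W<j\le k-W$. All the indices $j-l$ lie in $I$, so (19) yields

$$\|\nabla f(x_k)\|\ge c\,\frac{q\min\{1,\delta q\}}{W}\cdot\frac1W\sum_{j=k-2W+1}^{k-W}\|Y_j\|. \tag{20}$$

Take $q=\min\{W,\lfloor n/4\rfloor\}$. The polynomial $\zeta JF$ has at most $2q$ nonzero coefficients, and they sum to one. By (16) and (20),

$$\|\nabla f(x_k)\|^2\ge c\,\sigma^2q\min\{1,\delta q\}^2/W^2 .$$

This is at least $c\sigma^2/N$ if $q=W$, and at least $c\sigma^2n\omega^2/N^2$ otherwise. Both are at least $cV(N)$.

**Step 3: bounded gradients.** By (18), $\|\nabla f(x_k)\|\le5\sigma$ on every trajectory. Replace $f$ by its infimal convolution with $5\sigma\|\cdot\|$. This restricts the convex conjugate to a ball, so it preserves $2\lambda$-smoothness and makes $f$ $5\sigma$-Lipschitz. It leaves values and gradients unchanged wherever $\|\nabla f\|\le5\sigma$. Hence the minimum and all trajectories are unchanged. ∎

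*Proof of Theorem 2.* Suppose first that $V(N)\le L\Delta N/T$. Let every loss be the function $\psi$ of Lemma 3, with $M=T$ and $\epsilon^2=cL\Delta/(1+T/N)$. This gives (10).

Otherwise, add $\psi$ in two new coordinates to each loss of Lemma 4, with $M=\lceil20N\rceil$ and $\epsilon^2=cL\Delta$. The problem is admissible, and SUM acts separately on its two parts. The squared gradient norm is at least $cL\Delta$ for $k\le M$, and at least $cV(N)$ afterwards. This again gives (10). ∎

## E Proofs of Theorem 3 and Propositions 3 and 4

*Proof of Theorem 3.* Theorem 2 gives

$$\mathcal R(\beta)\ge c\inf_{N\ge1/\delta}\min\{L\Delta,\ \tau N+V(N)\}.$$

For the converse, fix any $N\ge1/\delta$ and take $\eta L=1/(96N)$. The bound $\|\nabla f(x_0)\|^2\le2L\Delta$ always holds. There are three cases.

- If $N<n$, then $\omega=1$ and $V(N)=\sigma^2/N$. Now (7) gives $C(\tau N+V(N))$.
- If $N\ge n$ and $T\ge2n$, then $V(N)=n\omega^2\sigma^2/N^2$. Round $T$ down to a multiple of $2n$ and apply (6), using $1-\beta^{2n}+s\delta\le3\omega$.
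- If $N\ge n$ and $T<2n$, then $\tau N\ge L\Delta/2$, and the initial point suffices.

The formula for $\mathcal R(\beta)$ follows from the elementary estimate

$$\inf_{N\ge N_0}\big(\tau N+vN^{-p}\big)\asymp\tau N_0+v^{1/(p+1)}\tau^{p/(p+1)},\qquad p\in\{1,2,3,4\}. \tag{21}$$

For fixed $N\ge1$, the best momentum is $\delta=1/N$. It gives $V(N)=\sigma^2\min\{1/N,\,n^3/N^4\}$, and (21) yields $\mathcal R^*$. ∎

*Proof of Proposition 3.* We show that under reshuffling the problem of Lemma 4 satisfies

$$\mathrm E\|\nabla f(x_k)\|^2\ge c\,\sigma^2\min\{1/N,\ n^2/N^3\}\qquad(k\ge20N). \tag{22}$$

If $W<2n$, then $N<n$ and Lemma 4 already gives (22). Otherwise take $q=W$ in (20).

Each $Y_j$ is a sum of independent, centered contributions, one per epoch. The norm of each contribution is deterministic, because the permutation only rearranges its coordinates. Expanding the fourth power gives $\mathrm E\|Y_j\|^4\le3(\mathrm E\|Y_j\|^2)^2$. By Hölder's inequality, $(\mathrm E\|Y_j\|)^2\ge\frac13\mathrm E\|Y_j\|^2$.

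The first $W$ coefficients of $JF$ form an arithmetic progression with difference $W^{-2}$. They cover at least $W/(3n)$ complete epochs. Each of these contributes $\sigma^2n(n^2-1)/(12W^4)$ to $\mathrm E\|Y_j\|^2$. Hence $(\mathrm E\|Y_j\|)^2\ge c\sigma^2n^2/W^3$, and taking expectations in (20) proves (22).

Now repeat the proof of Theorem 2 with (22) in place of Lemma 4, and apply (21). ∎

*Proof of Proposition 4.* Let $x=(u,y)\in\mathbb R^n\times\mathbb R$. Take $\ell_i=\frac L2\|x\|^2+\langle\xi_i,u\rangle$ and $x_0=(0,\sqrt{2\Delta/L})$. Write $\bar R=\frac1T\sum_{k<T}\|\nabla f(x_k)\|^2$. We claim that for every integer $1\le W\le T/4$,

$$\bar R\ge c\min\{\tau W,\ \sigma^2/W,\ n^3\sigma^2/W^4\}. \tag{23}$$

By (4), $y_{k+1}=y_0-\eta L\sum_{j\le k}h_{k-j}y_j$, with all $h_i\ge0$. If $\eta L\sum_{i<W}h_i\le\frac12$, induction gives $y_k\in[y_0/2,y_0]$ for $k\le W$. Then $\bar R\ge\tau W/2$.

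Otherwise,

$$\tfrac12<\eta L\sum_{i<W}h_i\le\alpha L(W+\beta s)\min\{W,1/\delta\}.$$

So the function $H(t)=t(\delta+t)/[\alpha L(1+\beta st)]$ satisfies $H(1/W)<4$. It is increasing, and $H(t)/t^2$ is decreasing.

Take $q=\min\{W,\lfloor n/4\rfloor\}$ and $F$ as in Lemma 4. By (5),

$$\zeta F\xi=-\Gamma\,Lu,\qquad\Gamma=F\Big(\zeta+\frac{(1-\zeta)(1-\beta\zeta)}{\alpha LJ}\Big).$$

The function $\Gamma$ is analytic on the closed unit disc, where $\operatorname{Re}J\ge1$. On the circle, with $t=|1-\zeta|$, we have $|J|\ge(1+\beta st)/\sqrt2$ and $|F|\le\min\{1,4/(qt)^2\}$. Therefore

$$|\Gamma|\le1+\sqrt2\,H(2/q)\le24\,W^2/q^2 .$$

The first $T$ coefficients of $\Gamma u$ depend only on $u_0,\dots,u_{T-1}$. Parseval's identity for this truncation, together with (16), gives

$$(T-2q)\frac{\sigma^2}{4q}\le576\,\frac{W^4}{q^4}\,T\bar R .$$

This proves (23).

Finally, let $\mathcal E=\min\{L\Delta,\ \sigma\tau^{1/2},\ (n^3\sigma^2)^{1/5}\tau^{4/5}\}$. If $\mathcal E\ge4\tau$, then (23) with $W=\lfloor\mathcal E/(4\tau)\rfloor$ gives $\bar R\ge c\,\mathcal E$. The term $k=0$ always gives $\bar R\ge2\tau$. Hence $\bar R\ge c(\tau+\mathcal E)\ge c\,\mathcal R^*$. ∎
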